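\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Fp}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Hist}{\mathbb{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Rate-Optimal Regret for Contextual MDPs\\ with Adversarial Losses and Offline Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

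\begin{abstract}
We present LAMP, an algorithm for Contextual Markov Decision Processes (CMDPs) with stochastic contexts, unknown context-dependent dynamics, bandit feedback, and losses chosen by an \emph{adaptive adversary}. The losses need not belong to any function class. LAMP uses an offline log-loss oracle for a realizable dynamics class $\Fp$, an offline optimization oracle for a policy class $\Pi$, and unlabeled context samples. It runs in polynomial time given the oracles. With probability $1-\delta$, its regret against the best policy in $\Pi$ is
$\wt O(H^2|S||A|\sqrt{T\log(|\Pi||\Fp|/\delta)})$,
where $T$ is the number of episodes, $H$ the horizon, and $S,A$ the state and action spaces. No Eluder dimension or reachability condition is needed. For known dynamics the bound improves to $\wt O(\sqrt{H|S||A|T\log(|\Pi|/\delta)})$. To our knowledge, this is the first oracle-efficient $\sqrt T$ regret bound for CMDPs with adversarial losses. The proof combines heavy-tailed perturbations whose scales solve a convex program, a rarely changing model built from unstable offline estimates, and a loss estimator that tolerates errors in that model.
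\end{abstract}

\section{Introduction}

In a Contextual Markov Decision Process \citep{hallak}, each episode begins with a context, such as the profile of a user or a patient, and the context determines the MDP in which the agent acts. There are too many contexts to learn each MDP separately. The agent must generalize through function classes, and these are too large to enumerate. The central algorithmic question is therefore whether learning in CMDPs reduces to \emph{offline} optimization over the classes.

\citet{eluder} gave such a reduction with $\wt O(\sqrt T)$ regret when the dynamics class has bounded Eluder dimension. \citet{qian} removed that condition, and \citet{opo,ovi} brought the bound close to the minimax rate. All these results assume that the expected loss is one fixed function, and that the agent has a small class containing it. This is a strong requirement. Prices and preferences drift, other agents react to the learner, and a loss model is rarely exact.

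For a single MDP the requirement is unnecessary: $\sqrt T$ regret is attainable with adversarial losses, unknown dynamics and bandit feedback \citep{jin}. For contextual bandits, which are CMDPs of horizon one, the corresponding question for offline oracles was open for a decade and was recently settled by \citet{bh}. In this work we answer it for CMDPs. Only the dynamics need to be modeled, and the losses can be arbitrary.

\medskip\noindent\textbf{Contributions.}
We present the LAMP algorithm and prove that its regret against a policy class $\Pi$ is
\[
\wt O\Big(H^2|S||A|\sqrt{T\log(|\Pi||\Fp|/\delta)}\Big)
\]
with probability $1-\delta$, for any adaptive adversary (Theorem~\ref{thm:main}). The running time is polynomial, the classes are accessed only through offline oracles, and every policy played belongs to $\Pi$. For known dynamics we obtain $\wt O(\sqrt{H|S||A|T\log(|\Pi|/\delta)})$ (Theorem~\ref{thm:known}). This has the form of the loss term in the best bound for stochastic realizable losses \citep{ovi}, with $\Pi$ in place of the loss class.

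The proof has three ingredients. The first is a perturbed-leader method that is stable under importance-weighted losses and allows the policies' occupancy measures to be revised. The second turns the outputs of the log-loss oracle, which may jump in every episode, into a model that changes $\wt O(|S||A|)$ times per context and loses only a logarithmic factor in accuracy. The third controls the bias of importance weights computed from this model, although the model is accurate only on average over contexts and only on past policies.

\medskip\noindent\textbf{Comparison with \citet{eluder} and its successors.}
We keep their assumption on the dynamics, their log-loss oracle, and their idea of replaying past policies on a new context, which goes back to \citet{xu} and \citet{lm}. Our counts are those of \citet{opo}. Their algorithms plan against a regression estimate of the loss function, and in our setting there is no such function to estimate. We replace the least squares oracle by a policy optimization oracle, and we assume access to unlabeled contexts. Both are standard for adversarial contextual bandits, but neither is needed in the realizable stochastic setting. Our bound is also larger than that of \citet{ovi} by a factor of $H\sqrt{|S||A|}$.

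\medskip\noindent\textbf{The adversarial contextual bandit literature.}
Exp4 \citep{auer} has $\sqrt T$ regret but enumerates the policies. If the contexts are adversarial too, an optimization oracle does not yield an efficient algorithm \citep{hk}. For i.i.d.\ contexts that can be sampled, \citet{bistro} obtained $T^{3/4}$ regret, \citet{syrg} and \citet{bhss} obtained $T^{2/3}$, and \citet{bh} obtained $\wt O(\sqrt T)$. The $\sqrt T$ rate for $H=1$ is thus due to the last of these works. Viewing a CMDP as a bandit gives $|A|^{|S|}$ arms, so their theorem does not directly give a polynomial bound here. Learning without context samples is studied by \citet{wu} and \citet{buzaglo}.

\medskip\noindent\textbf{Additional Related Work.}
\citet{dec} and \citet{omg} allow adversarial \emph{contexts}, but assume fixed realizable losses and online oracles. Algorithms for tabular adversarial MDPs \citep{zimin,jin} apply to CMDPs only at a cost polynomial in the number of contexts. We use several known techniques: the perturbed leader \citep{kv} and its analysis as a smoothed maximum \citep{alt}, playouts on sampled contexts \citep{bistro}, implicit exploration \citep{neu}, and updates at doubling times \citep{jaksch}. Perturbations with tail index two were shown to be optimal for multi-armed bandits by \citet{honda}. Our information bound is a weighted form of the selection-bias argument of \citet{rz}. Discarding poorly estimated transitions is related to the trusted occupancy measures of \citet{qian}.

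\section{Preliminaries}

\subsection{Episodic Loop-Free MDPs}

The nonterminal states $S$ are partitioned into layers $S_0=\{s_0\},S_1,\dots,S_{H-1}$, followed by a terminal state $s_H$. We write $X=S\times A$ and $d=|S||A|$, so $d\ge H$. A dynamics $P$ assigns to each pair $x\in X$ a distribution $P(\cdot|x)$ on the next layer.

A \emph{mixture} $\mu$ is a distribution over Markov policies. It is executed by drawing one policy and following it for the whole episode. We write $\Pb^{\mu,P}$ for the joint law of that policy and its trajectory. The occupancy measure $q(\mu,P)\in[0,1]^X$ lists the probabilities of visiting each pair, so $\|q(\mu,P)\|_1=H$. A single policy is a special case of a mixture.

We use the squared Hellinger distance $D_H^2(P,Q)=\sum_i(\sqrt{P(i)}-\sqrt{Q(i)})^2\le2$ and the total variation distance $\TV\le\min\{1,D_H\}$. The symbol $\circ$ denotes the entrywise product.

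\subsection{Problem Setup: CMDPs with Adversarial Losses}

Each context $c\in\C$ has an unknown dynamics $P_\star^c$. For convenience $\C$ is finite and the context distribution $\D$ has full support. No bound depends on $|\C|$. We write $\E_c$ for expectation over a fresh $c\sim\D$. The agent has a finite class $\Pi$ of context-dependent Markov policies. In expressions such as $q(\pi,P^c)$, the policy is evaluated at $c$.

\medskip\noindent\textbf{Interaction protocol.} In episode $t=1,\dots,T$:
\begin{enumerate}
\item[(i)] A context $c_t\sim\D$ is drawn independently of the past and revealed.
\item[(ii)] The agent chooses a mixture over $\Pi$. The adversary sees the history, $c_t$ and this mixture, and chooses any $\ell_t\in[0,1]^X$.
\item[(iii)] The agent draws $\pi_t$ from the mixture and runs it under $P_\star^{c_t}$. It observes the trajectory and the losses of the visited pairs only.
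\end{enumerate}
With $V_t(\pi)=\ip{q(\pi,P_\star^{c_t})}{\ell_t}$, the regret is
\[
\mathcal R_T=\sum_{t=1}^TV_t(\pi_t)-\min_{\pi\in\Pi}\sum_{t=1}^TV_t(\pi).
\]

\subsection{Calibrated Perturbations}\label{sec:pert}

Fix an integer $n\ge H$, a function $L:\Pi\to\R$, numbers $0<\lambda<\bar\sigma$, and a context-dependent dynamics $P$. Write $\phi^\pi(c)=q(\pi,P^c)$. A \emph{scale} is a map $\sigma:\C\to[\lambda,\bar\sigma]^X$.

Let $\xi$ be a Pareto variable, with $\Pb(\xi>u)=u^{-2}$ for $u\ge1$. Then $2-\xi$ has mean zero and is at most one. Draw independent contexts $c'_1,\dots,c'_n\sim\D$, and vectors $z_1,\dots,z_n\in\R^X$ whose entries are independent copies of $2-\xi$. The \emph{leader} $\wh\pi$ maximizes
\begin{equation}\label{eq:score}
-L(\pi)+\sum_{j=1}^n\ip{\sigma(c'_j)\circ z_j}{\phi^\pi(c'_j)}
\end{equation}
over $\Pi$. Let $G(n,L,P,\sigma)$ be the expected value of this maximum.

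\begin{definition}[Calibrated scale]\label{def:cal}
The calibrated scale is the minimizer of the strictly convex function
\[
F(\sigma)=G(n,L,P,\sigma)+\lambda n\,\E_c\sum_{x\in X}\log\frac{\bar\sigma}{\sigma_x(c)} .
\]
\end{definition}

For the calibrated scale, and with $0/0=0$, define
\[
p(c)=\E[\phi^{\wh\pi}(c)\mid c'_1=c],\qquad
m(c)=\E[z_1\circ\phi^{\wh\pi}(c)\mid c'_1=c],\qquad
I(c)=\sum_x\frac{m_x(c)^2}{p_x(c)}.
\]
Let $G_c(y)$ be the expected maximum, given $c'_1=c$, after $\ip{y}{\phi^\pi(c)}$ is subtracted from \eqref{eq:score}.

The vector $m(c)$ measures how strongly the leader responds to noise at $c$. The next lemma shows that it also controls the response to a loss at $c$, even a very large one. It is small on average, because the leader carries at most $\log|\Pi|$ nats of information about the noise (proofs in Appendix~\ref{app:pert}).

\begin{lemma}\label{lem:pert}
The calibrated scale has the following properties.
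\begin{enumerate}
\item[(a)] For every $c$, $0\le m(c)\le p(c)$ and $\ip{\sigma(c)}{m(c)}\le\lambda d$.
\item[(b)] For every $c$ and every $y\ge0$ with $\|y\|_1\le\bar\sigma$,
\[
G_c(y)-G_c(0)\le-\ip{p(c)}{y}+\lambda+\ip{m(c)}{y}^2/\lambda .
\]
\item[(c)] $\E_c I(c)\le4\log(2en)\log(e|\Pi|)/n$.
\end{enumerate}
\end{lemma}

The convex program has $d|\C|$ variables, but it can be solved implicitly.

\begin{lemma}\label{lem:impl}
For any $\varepsilon>0$, a randomized procedure builds a map $\mu$ from contexts to mixtures over $\Pi$ such that
\[
\E\,\E_c\|q(\mu(c),P^c)-p(c)\|_1\le\varepsilon .
\]
It uses $\mathrm{poly}(n,d,\bar\sigma,1/\lambda,1/\varepsilon)$ arithmetic operations, context samples, evaluations of $c\mapsto P^c$, and maximizations of the form \eqref{eq:score}. Afterwards, given any $c$ and $P^c$, the mixture $\mu(c)$ is computed deterministically within the same bound, without evaluating $P$ at other contexts.
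\end{lemma}

\subsection{Function Class Assumptions}

\noindent\textbf{Realizable dynamics.} The agent has a finite class $\Fp$ of context-dependent dynamics, and $P_\star\in\Fp$.

\medskip\noindent\textbf{Offline oracles.} The Log Loss Regression (LLR) oracle takes observed transitions $(c_i,x_i,s'_i)$. The Policy Optimization (PO) oracle takes contexts $c_i$, each with an explicit transition table $P_i$ and a cost vector $v_i\in\R^X$. They return, respectively,
\[
\arg\min_{P\in\Fp}\sum_i\log\frac1{P^{c_i}(s'_i|x_i)}
\qquad\text{and}\qquad
\arg\min_{\pi\in\Pi}\sum_i\ip{q(\pi(c_i),P_i)}{v_i}.
\]
Ties are broken by a fixed rule, and the outputs can be evaluated at any context. The PO oracle finds the best policy on a list of fully known MDPs. For $H=1$ it is the usual cost-sensitive classification oracle. Shifting and scaling reduces it to costs in $[0,1]$.

\medskip\noindent\textbf{Unlabeled contexts.} The agent can draw independent samples from $\D$. It receives no losses or transitions for them.

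\section{Algorithm and Main Result}

Lazy Averaged Models and Perturbations (LAMP) is given in Algorithm~\ref{alg}. In episode $t$ it holds a map $\mu_t$ from contexts to mixtures, an LLR estimate $\wh P_t$, and a second model $\wt P_t$ that changes rarely. All functions of the context are evaluated on demand.

\medskip\noindent\textbf{The lazy model.} For a context $c$ and a pair $x$, the counterfactual count and its bonus are
\begin{equation}\label{eq:count}
w_t(c,x)=\frac1d+\sum_{i<t}q_x(\mu_i(c),\wh P_t^c),\qquad
b_t(c,x)=\min\Big\{1,\frac{\beta}{w_t(c,x)}\Big\}.
\end{equation}
The pair is \emph{trusted} if $w_t(c,x)\ge\beta$. Let $W_t(c,x)=\sum_{i\le t}w_i(c,x)$. We \emph{refresh} $(c,x)$ at $t=1$, and whenever $W_t(c,x)$ is at least twice its value at the last refresh. A refresh sets
\begin{equation}\label{eq:lazy}
\wt P_t^c(\cdot|x)=\frac1{W_t(c,x)}\sum_{i\le t}w_i(c,x)\,\wh P_i^c(\cdot|x).
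\end{equation}
Between refreshes this distribution is unchanged. We write $\phi_t^\pi(c)=q(\pi,\wt P_t^c)$.

\medskip\noindent\textbf{The loss estimator.} Let $\wh p_t=q(\mu_t(c_t),\wt P_t^{c_t})$ and $b_t=b_t(c_t,\cdot)$. Let $O_t(x)$ be the indicator that the trajectory visits $x$ and that all earlier pairs on it are trusted. Define
\begin{equation}\label{eq:est}
\begin{gathered}
\gamma_t=\gamma_0+\frac{\ip{\wh p_t}{b_t}}{\sqrt d},\qquad
\wh\ell_t(x)=\frac{\ell_t(x)O_t(x)}{\wh p_t(x)+\gamma_t},\qquad
g_t(x)=\frac{\gamma_t}{\wh p_t(x)+\gamma_t},\\
B_t=3g_t+Hb_t,\qquad y_t=\wh\ell_t-B_t+\bar B\mathbf 1,\qquad \bar B=H+3.
\end{gathered}
\end{equation}
The implicit exploration parameter $\gamma_t$ grows when the current mixture uses pairs that past mixtures would rarely have visited in this context. The constant shift makes $y_t$ nonnegative and affects all policies equally.

\begin{algorithm}[ht]
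\caption{Lazy Averaged Models and Perturbations (LAMP)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{inputs:} $T$; parameters $\beta,\gamma_0,\lambda,\bar\sigma$. Set $L_1\equiv0$.
\For{episode $t=1,\dots,T$}
\State compute $\wh P_t$ by the LLR oracle on all transitions observed so far.
\State define $b_t(c,x)$ and $\wt P_t$ by \eqref{eq:count} and \eqref{eq:lazy}.
\State build $\mu_t$ by Lemma~\ref{lem:impl}, with $n_t=2T+1-t$, $L_t$, $\wt P_t$ and $\varepsilon=1/(\bar\sigma T)$.
\State observe $c_t$, draw $\pi_t\sim\mu_t(c_t)$, and play it.
\State compute $y_t$ by \eqref{eq:est}, and set $L_{t+1}(\pi)=L_t(\pi)+\ip{\phi_t^\pi(c_t)}{y_t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[LAMP regret bound]\label{thm:main}
Let $\delta\in(0,1)$, $\Lambda=\log(5|\Pi||\Fp|/\delta)$ and $T\ge\max\{d,\Lambda\}$. Run Algorithm~\ref{alg} with
\[
\beta=\sqrt{\frac{HT\Lambda}{d}},\qquad
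\gamma_0=\sqrt{\frac{H\Lambda}{dT}},\qquad
\lambda=\sqrt{\frac{H^3\Lambda}{d^2T}},\qquad
\bar\sigma=5T^2 .
\]
For every adaptive adversary, with probability at least $1-\delta$,
\[
\mathcal R_T\le O\Big(\big(H^{3/2}d+H^{5/2}\sqrt d\big)\sqrt{T\Lambda}\,\log^2T\Big)
\le\wt O\Big(H^2|S||A|\sqrt{T\Lambda}\Big).
\]
\end{theorem}

For smaller $T$ the bound follows from $\mathcal R_T\le HT$. The $\sqrt T$ rate cannot be improved, even for multi-armed bandits \citep{auer}.

\begin{theorem}[Known dynamics]\label{thm:known}
In the setting of Theorem~\ref{thm:main}, suppose that $\Fp=\{P_\star\}$. Run Algorithm~\ref{alg} with $b_t\equiv0$, all pairs trusted, $\bar B=3$ and $\lambda=\gamma_0$. With probability at least $1-\delta$,
$\mathcal R_T\le O(\sqrt{H|S||A|T\Lambda}\,\log T)$.
\end{theorem}

\noindent\textbf{Computational efficiency of LAMP.}
The function $L_t$ is stored as the list $(c_i,\wt P_i^{c_i},y_i)_{i<t}$, so maximizing \eqref{eq:score} takes one PO call. To evaluate $\wt P_t$ at a new context $c$, we compute
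\[
\wt P_1^c,\ \mu_1(c),\ \wt P_2^c,\ \mu_2(c),\ \dots,\ \wt P_t^c
\]
in this order. By the last sentence of Lemma~\ref{lem:impl}, this replay makes no recursive call at another context, so it has polynomial cost. Each episode replays polynomially many contexts. Hence the total number of oracle calls, context samples and arithmetic operations is $\mathrm{poly}(T,|S|,|A|)$. We have not optimized the degree.

\section{Analysis}

The proof has four steps:
\begin{enumerate}
\item[(i)] transfer the guarantee of the log-loss oracle to the lazy model;
\item[(ii)] derive confidence bounds from the counterfactual counts;
\item[(iii)] show that the estimated losses are optimistic for every comparator and nearly accurate for the agent;
\item[(iv)] bound the regret of the perturbed leader on the estimated losses.
\end{enumerate}
The lemmas are proved in Appendix~\ref{app:proofs}. Let $\Hist_t$ be the history just before $c_t$ is drawn, including the map $\mu_t$. Let $\E_t$ denote expectation given $\Hist_t$, $c_t$ and $\ell_t$. We set $J=\log_2(2dT^2)$ and $U=\sqrt{HdT\Lambda}$, so that
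\[
U=\beta d=HT\Lambda/\beta=dT\gamma_0=H\Lambda/\gamma_0 .
\]

\subsection*{A Key Technical Challenge}

Importance weighting divides by a visitation probability that we do not know. If the model underestimates it, a good policy can look bad. In tabular MDPs one divides by an upper confidence bound on this probability \citep{jin}. An offline oracle provides no such bound, since its estimate may be entirely wrong at the current context. A bound on the cumulative error of each estimate on the \emph{next} policy would also serve, but that is the quantity for which \citet{eluder} need the Eluder dimension.

The following lemma avoids both. It splits the overestimation into two factors. The first is known to the agent and can be cancelled by a bonus. The second involves only the error weighted by past counts, which an offline oracle controls on average over contexts.

\begin{lemma}[Importance weights under a wrong model]\label{lem:key}
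Let $\mu$ be a mixture, $P$ and $\wt P$ two dynamics, and $w:X\to(0,\infty)$. Set
\[
\wh p=q(\mu,\wt P),\qquad b=\min\{1,\beta/w\},\qquad Z=\sum_xw(x)D_H^2(P(\cdot|x),\wt P(\cdot|x)).
\]
Let $q^\circ(x)$ be the probability under $\Pb^{\mu,P}$ of visiting $x$ with $w\ge\beta$ at all earlier pairs. For every $\gamma\ge\ip{\wh p}{b}/\sqrt d$ and every $x$,
\[
\frac{q^\circ(x)}{\wh p(x)+\gamma}\le\Big(1+\frac{\gamma}{\wh p(x)+\gamma}\Big)\Big(1+\frac{7\sqrt d\,Z}{\beta}\Big).
\]
\end{lemma}

\subsection*{Step 1: Establishing Model Guarantees}

The errors of the oracle's estimate and of the lazy model at context $c$ are
\[
\Err_t(c)=\sum_{i<t}D_H^2\big(\Pb^{\mu_i(c),P_\star^c},\Pb^{\mu_i(c),\wh P_t^c}\big),\qquad
Z_t(c)=\sum_xw_t(c,x)D_H^2\big(P_\star^c(\cdot|x),\wt P_t^c(\cdot|x)\big).
\]
The first obeys the standard maximum likelihood bound \citep{dec,ovi}.

\begin{lemma}[Oracle guarantee]\label{lem:mle}
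With probability at least $1-\delta/5$, $\E_c\Err_t(c)\le2\Lambda$ for all $t$.
\end{lemma}

It would not suffice to freeze $\wh P_t^c$ at the refresh times. These times depend on $c$, and the oracle could place all its error on the contexts being refreshed. The average in \eqref{eq:lazy} prevents this.

\begin{lemma}[Lazy model]\label{lem:lazy}
For every context $c$, the model $\wt P_t^c$ changes at most $M=dJ-1$ times, and
\[
\sum_{t=1}^TZ_t(c)\le2J\sum_{t=1}^T\big(2+4H\Err_t(c)\big).
\]
\end{lemma}

\subsection*{Step 2: Constructing Confidence Bounds}

\begin{lemma}[Confidence bounds]\label{lem:conf}
Fix a context $c$.
\begin{enumerate}
\item[(a)] For every $t$, every mixture $\mu$, and both $P\in\{P_\star^c,\wt P_t^c\}$,
\[
\TV\big(\Pb^{\mu,P_\star^c},\Pb^{\mu,\wt P_t^c}\big)\le\ip{q(\mu,P)}{b_t(c,\cdot)}+Z_t(c)/\beta .
\]
\item[(b)] $\displaystyle\sum_{t=1}^T\ip{q(\mu_t(c),P_\star^c)}{b_t(c,\cdot)}\le16\beta d\log(T+1)+\frac H\beta\sum_{t=1}^T\Err_t(c)$.
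\end{enumerate}
\end{lemma}

Define the uncertainty of the agent's mixture as
\[
u_t(c)=\ip{q(\mu_t(c),P_\star^c)}{b_t(c,\cdot)}+Z_t(c)/\beta .
\]
Averaging Lemmas~\ref{lem:lazy} and \ref{lem:conf}(b) over $c$, and using $\log(T+1)\le J$, gives the following.

\begin{corollary}\label{cor:sums}
On the event of Lemma~\ref{lem:mle}, $\sum_t\E_cZ_t(c)/\beta\le20JU$ and $\sum_t\E_cu_t(c)\le38JU$.
\end{corollary}

\subsection*{Step 3: Establishing Optimism}

\begin{lemma}[Optimism]\label{lem:opt}
With probability at least $1-\delta/5$, for all $\pi\in\Pi$,
\[
\sum_{t=1}^T\Big(\ip{\phi_t^\pi(c_t)}{\wh\ell_t-B_t}-V_t(\pi)\Big)\le U+29H\sqrt d\sum_{t=1}^T\frac{Z_t(c_t)}\beta .
\]
\end{lemma}

\begin{lemma}[The cost of optimism]\label{lem:cost}
For every $t$,
\[
\E_t\big[V_t(\pi_t)-\ip{\wh p_t}{\wh\ell_t-B_t}\big]\le4d\gamma_0+(8H\sqrt d+4H^2)\,u_t(c_t).
\]
\end{lemma}

\subsection*{Step 4: Deriving the Regret Bound}

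Let $\sigma_t,p_t,m_t,I_t$ be the exact quantities of Section~\ref{sec:pert} for $(n_t,L_t,\wt P_t)$. Put $Y=H(\bar B+1)$ and $\omega=1+\log(\bar\sigma/\lambda)$. The numerical error and the stability cost of episode $t$ are
\begin{align*}
\kappa_t(c)&=\min\big\{1,\ \bar\sigma\|q(\mu_t(c),\wt P_t^c)-p_t(c)\|_1\big\},\\
\Gamma_t&=\min\big\{Y,\ Y\kappa_t(c_t)+\lambda+\ip{m_t(c_t)}{y_t}^2/\lambda\big\}.
\end{align*}

\begin{lemma}[Regret of the perturbed leader]\label{lem:leader}
Suppose that $\wt P_t^c$ changes at most $M$ times for each $c$. Then for all $\pi\in\Pi$,
\[
\sum_{t=1}^T\ip{\wh p_t-\phi_t^\pi(c_t)}{\wh\ell_t-B_t}\le3\lambda dT\omega(M+1)+\sum_{t=1}^T\Gamma_t .
\]
Moreover, $\E_t\Gamma_t\le Y\kappa_t(c_t)+Yu_t(c_t)+\lambda+4H\bar B^2I_t(c_t)/\lambda$.
\end{lemma}

By Lemma~\ref{lem:pert}(c), $\sum_t\E_cI_t(c)=\wt O(\Lambda)$. The perturbed leader therefore contributes $\wt O(\lambda d^2T+H^3\Lambda/\lambda)$ to the regret. By Corollary~\ref{cor:sums}, the model errors contribute $\wt O((H\sqrt d+H^2)U)$. Our choice of $\lambda$ then gives Theorem~\ref{thm:main}. The full calculation, and the proof of Theorem~\ref{thm:known}, are in Appendix~\ref{app:final}.

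\section{Discussion and Conclusion}

We showed that offline oracles and unlabeled contexts suffice for $\sqrt T$ regret in CMDPs with arbitrary bounded losses. In particular, the result covers stochastic losses for which no realizable class is known.

Three questions remain. First, for unknown dynamics our bound is linear in $|S||A|$, while the lower bound for stochastic losses scales as $\sqrt{|S||A|}$ \citep{ovi}. The extra factor enters twice, through the number of model changes and through $\gamma_t$. Second, Lemma~\ref{lem:pert}(c) relies on fresh context samples, and we do not know whether past contexts can replace them in CMDPs. Third, the number of oracle calls is a large polynomial, and a practical method would need far fewer.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2015)]{alt} J.~Abernethy, C.~Lee, and A.~Tewari. Fighting bandits with a new kind of smoothness. \emph{NeurIPS}, 2015.
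\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Banihashem and Hajiaghayi(2026)]{bh} K.~Banihashem and M.~Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
\bibitem[Banihashem et~al.(2023)]{bhss} K.~Banihashem, M.~Hajiaghayi, S.~Shin, and M.~Springer. An improved relaxation for oracle-efficient adversarial contextual bandits. \emph{NeurIPS}, 2023.
\bibitem[Buzaglo and Hazan(2026)]{buzaglo} G.~Buzaglo and E.~Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
\bibitem[Foster et~al.(2021)]{dec} D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Foster et~al.(2024)]{oeoe} D.~Foster, Y.~Han, J.~Qian, and A.~Rakhlin. Online estimation via offline estimation: An information-theoretic framework. \emph{NeurIPS}, 2024.
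\bibitem[Hallak et~al.(2015)]{hallak} A.~Hallak, D.~Di~Castro, and S.~Mannor. Contextual Markov decision processes. arXiv:1502.02259, 2015.
\bibitem[Hazan and Koren(2016)]{hk} E.~Hazan and T.~Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem[Honda et~al.(2023)]{honda} J.~Honda, S.~Ito, and T.~Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. \emph{ALT}, 2023.
\bibitem[Jaksch et~al.(2010)]{jaksch} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 2010.
\bibitem[Jin et~al.(2020)]{jin} C.~Jin, T.~Jin, H.~Luo, S.~Sra, and T.~Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. \emph{ICML}, 2020.
\bibitem[Kalai and Vempala(2005)]{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{JCSS}, 2005.
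\bibitem[Levy and Mansour(2023)]{lm} O.~Levy and Y.~Mansour. Optimism in face of a context: Regret guarantees for stochastic contextual MDP. \emph{AAAI}, 2023.
\bibitem[Levy et~al.(2023)]{omg} O.~Levy, A.~Cohen, A.~Cassel, and Y.~Mansour. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. \emph{ICML}, 2023.
\bibitem[Levy et~al.(2024)]{eluder} O.~Levy, A.~Cassel, A.~Cohen, and Y.~Mansour. Eluder-based regret for stochastic contextual MDPs. \emph{ICML}, 2024. arXiv:2211.14932.
\bibitem[Levy et~al.(2026a)]{opo} O.~Levy, A.~Rosenberg, A.~Cohen, and Y.~Mansour. Near-optimal regret for policy optimization in contextual MDPs with general offline function approximation. arXiv:2602.13706, 2026.
\bibitem[Levy et~al.(2026b)]{ovi} O.~Levy, A.~Rosenberg, A.~Cohen, and Y.~Mansour. Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355, 2026.
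\bibitem[Neu(2015)]{neu} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
\bibitem[Qian et~al.(2024)]{qian} J.~Qian, H.~Hu, and D.~Simchi-Levi. Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. \emph{NeurIPS}, 2024.
\bibitem[Rakhlin and Sridharan(2016)]{bistro} A.~Rakhlin and K.~Sridharan. BISTRO: An efficient relaxation-based method for contextual bandits. \emph{ICML}, 2016.
\bibitem[Russo and Zou(2016)]{rz} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem[Syrgkanis et~al.(2016)]{syrg} V.~Syrgkanis, H.~Luo, A.~Krishnamurthy, and R.~Schapire. Improved regret bounds for oracle-based adversarial contextual bandits. \emph{NeurIPS}, 2016.
\bibitem[Wu et~al.(2024)]{wu} C.~Wu, J.~Sima, and W.~Szpankowski. Oracle-efficient hybrid online learning with unknown distribution. \emph{COLT}, 2024.
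\bibitem[Xu and Zeevi(2020)]{xu} Y.~Xu and A.~Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.
\bibitem[Zimin and Neu(2013)]{zimin} A.~Zimin and G.~Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. \emph{NeurIPS}, 2013.
\end{thebibliography}

\appendix

\section{Calibrated Perturbations}\label{app:pert}

We need two properties of the noise. Its heavy lower tail gives stability at every step size, and its bounded upper tail gives an exponential moment.

\begin{lemma}\label{lem:pareto}
\begin{enumerate}
\item[(a)] For every nonincreasing $f:[1,\infty)\to[0,1]$ and $a\ge0$,
\[
0\le\E[f(\xi)-f(\xi+a)]\le(1+a/2)\,\E[(2-\xi)f(\xi)].
\]
\item[(b)] For $\theta\in(0,1]$, $\psi(\theta):=\log\E e^{\theta(2-\xi)}\le\theta^2\log(2e/\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
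(a) Both expectations are linear in $f$ and vanish on constants. Integrating over the level sets of $f$, it suffices to treat $f(\xi)=\mathbf 1\{\xi\le u\}$ with $u\ge1$. The density of $\xi$ is $2\xi^{-3}$, so $\E[(2-\xi)f(\xi)]=2(u-1)/u^2$. We must show that
\[
\Pb(u-a<\xi\le u)\le(2+a)(u-1)/u^2 .
\]
If $u\le1+a$, the left side equals $(u+1)(u-1)/u^2$, and $u+1\le2+a$. Otherwise let $v=u-a>1$. The left side equals $a(2v+a)/(u^2v^2)$, where $a\le u-1$ and $(2v+a)/v^2\le2+a$.

(b) We use $\log v\le v-1$, $\E\xi=2$, and $e^{-v}-1+v\le\min\{v,v^2/2\}$ for $v\ge0$. They give
\[
\psi(\theta)\le\E[e^{-\theta\xi}-1+\theta\xi]
\le\int_1^{2/\theta}\frac{\theta^2}{u}\,du+\int_{2/\theta}^\infty\frac{2\theta}{u^2}\,du
=\theta^2\log(2/\theta)+\theta^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Let $p^\sigma,m^\sigma$ denote $p,m$ for an arbitrary scale $\sigma$. The noise has a density. Hence two policies with different vectors $\phi^\pi(c'_j)$ for some $j$ tie with probability zero, and the vectors $\phi^{\wh\pi}(c'_j)$ are almost surely unique. By dominated convergence and symmetry in $j$, $F$ is differentiable, with
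\begin{equation}\label{eq:grad}
\frac{\partial F}{\partial\sigma_x(c)}=n\D(c)\Big(m^\sigma_x(c)-\frac{\lambda}{\sigma_x(c)}\Big).
\end{equation}

(a) Fix $c$ and omit it from the notation. Let $f_x(u)$ be the expectation of $\phi_x^{\wh\pi}(c)$ when $c'_1=c$ and $z_{1,x}=2-u$. Lowering the coefficient of $\phi_x^\pi(c)$ in \eqref{eq:score} cannot increase $\phi_x^\pi(c)$ at the maximizer, so $f_x$ is nonincreasing. We have $p_x=\E f_x(\xi)$ and $m_x=\E[(2-\xi)f_x(\xi)]$. Thus $m_x\ge0$ by Lemma~\ref{lem:pareto}(a), and $m_x\le p_x\le1$ because $2-\xi\le1$.

At the lower endpoint $\sigma_x=\lambda$, the derivative \eqref{eq:grad} is therefore nonpositive. The optimality conditions give $\sigma_xm_x=\lambda$ if $\sigma_x<\bar\sigma$, and $\sigma_xm_x\le\lambda$ if $\sigma_x=\bar\sigma$. This proves (a), and also
\begin{equation}\label{eq:kkt}
1/\sigma_x\le m_x/\lambda+1/\bar\sigma .
\end{equation}

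(b) The function $K(y)=G_c(y)-G_c(0)+\ip py$ is convex. A loss $v$ on coordinate $x$ has the same effect as increasing the corresponding $\xi$ by $v/\sigma_x$. With $\mathbf e_x$ the unit vector, Lemma~\ref{lem:pareto}(a) gives, for $a\ge0$,
\[
K(a\sigma_x\mathbf e_x)=\sigma_x\int_0^a\E[f_x(\xi)-f_x(\xi+v)]\,dv\le a\sigma_xm_x(1+a/4).
\]
Assume $y\ne0$ and take $a=\sum_xy_x/\sigma_x$. Then $y$ is the convex combination of the vectors $a\sigma_x\mathbf e_x$ with weights $y_x/(a\sigma_x)$. Hence $K(y)\le\ip my(1+a/4)$. By \eqref{eq:kkt}, $a\le\ip my/\lambda+1$. The AM--GM inequality now gives
\[
K(y)\le\frac54\ip my+\frac{\ip my^2}{4\lambda}\le\lambda+\frac{\ip my^2}{\lambda}.
\]

(c) Let $\iota=\log(2en)$ and $\theta_x(c)=m_x(c)/(2\iota p_x(c))\in[0,1]$. Define
\[
N(\pi)=\sum_{j,x}\phi_x^\pi(c'_j)\big(\theta_x(c'_j)z_{j,x}-\psi(\theta_x(c'_j))\big).
\]
Since $\psi$ is convex and $\psi(0)=0$, we have $\psi(\phi\theta)\le\phi\psi(\theta)$ for $\phi\in[0,1]$. So $\E e^{N(\pi)}\le1$ for each fixed $\pi$. Jensen's inequality and symmetry give
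\[
n\,\E_c\sum_x\big(\theta_xm_x-p_x\psi(\theta_x)\big)=\E N(\wh\pi)\le\log\E\sum_\pi e^{N(\pi)}\le\log|\Pi| .
\]
By Lemma~\ref{lem:pareto}(b), $\psi(\theta)\le\iota\theta^2+\theta^2\log(1/(n\theta))\le\iota\theta^2+n^{-2}$. The sum over $x$ is therefore at least $I(c)/(4\iota)-H/n^2$. The claim follows since $H\le n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:impl}]
We run projected stochastic gradient descent on $F/n$ in the norm $\|\sigma\|^2=\E_c\|\sigma(c)\|_2^2$. By \eqref{eq:grad}, the gradient in this geometry is $m^\sigma-\lambda/\sigma$. The function is $\nu$-strongly convex with $\nu=\lambda/\bar\sigma^2$, and the projection is entrywise clipping to $[\lambda,\bar\sigma]$. Let $\sigma^\star$ be the calibrated scale.

\emph{The iteration.} A \emph{seed} is a draw of $(c'_2,\dots,c'_n,z_1,\dots,z_n)$. Start from $\sigma^0\equiv\lambda$. At step $k$, draw one fresh seed, shared by all contexts. Let $\pi^k_c$ be the leader for this seed, the scale $\sigma^k$ and $c'_1=c$. For a truncation level $\rho\ge1$ and a step size $\eta\le1/(2\nu)$, set
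\[
\sigma^{k+1}(c)=\mathrm{clip}\Big(\sigma^k(c)-\eta\big(\max\{z_1,-\rho\}\circ\phi^{\pi^k_c}(c)-\lambda/\sigma^k(c)\big)\Big).
\]
Each entry of the gradient estimate is at most $2\rho$ in absolute value. Its bias is at most $\E(\xi-2-\rho)_+\le1/\rho$. Thus $r_k=\E\|\sigma^k-\sigma^\star\|^2$ satisfies
\[
r_{k+1}\le(1-2\eta\nu)r_k+2\eta d\bar\sigma/\rho+4\eta^2d\rho^2,
\]
and after $k_1$ steps,
\[
r_{k_1}\le e^{-2\eta\nu k_1}d\bar\sigma^2+\frac{d\bar\sigma}{\nu\rho}+\frac{2\eta d\rho^2}{\nu}.
\]
Choosing $\rho$, then $1/\eta$, then $k_1$ polynomially large makes $r_{k_1}$ smaller than any given inverse polynomial. Finally, draw $k_2$ more seeds. Let $\mu(c)$ be uniform over their $k_2$ leaders for the scale $\sigma^{k_1}$ and $c'_1=c$.

\emph{Accuracy.} Let $\lambda\le a<a'$. The laws of $a\xi$ and $a'\xi$ are at total variation distance $1-(a/a')^2\le2(a'-a)/\lambda$. The density of $a'\xi$ is unimodal and at most $2/\lambda$, so shifting it by $2(a'-a)$ costs at most $4(a'-a)/\lambda$. Hence the laws of $a(2-\xi)$ and $a'(2-\xi)$ are at distance at most $6(a'-a)/\lambda$. Summing over all noise entries gives
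\[
\E_c\|p^\sigma(c)-p(c)\|_1\le12Hn\sqrt d\,\|\sigma-\sigma^\star\|/\lambda .
\]
Averaging over $k_2$ seeds adds an expected error of at most $d/\sqrt{k_2}$. Polynomial $k_1,k_2$ therefore achieve accuracy $\varepsilon$.

\emph{Cost.} Draw all the seeds in advance. They contain fewer than $n(k_1+k_2)$ contexts. Evaluate $P$ at these contexts, run the iteration on them, and store all the iterates. This is possible because $\sigma^{k+1}(c)$ depends on $\sigma^k$ only at $c$ and at the contexts of the $k$-th seed. It takes at most $nk_1(k_1+k_2)$ maximizations. For any other $c$, the stored data and $P^c$ determine $\sigma^{k_1}(c)$ and $\mu(c)$ with $k_1+k_2$ more maximizations.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Importance Weights under a Wrong Model}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $P'$ agree with $P$ on the pairs where $w\ge\beta$, and with $\wt P$ elsewhere. The event defining $q^\circ(x)$ uses only transitions from pairs with $w\ge\beta$, so $q^\circ(x)\le q_x(\mu,P')$.

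Let $\Delta=D_H^2(\Pb^{\mu,\wt P},\Pb^{\mu,P'})$. When $w(x)\ge\beta$ we have $\wh p(x)=\wh p(x)b(x)w(x)/\beta\le\ip{\wh p}{b}w(x)/\beta$. By Lemma~\ref{lem:hel}(c),
\[
\Delta\le7\sum_{x:\,w(x)\ge\beta}\wh p(x)D_H^2(P(\cdot|x),\wt P(\cdot|x))
\le\frac{7\ip{\wh p}{b}Z}{\beta}\le\gamma\cdot\frac{7\sqrt d\,Z}{\beta}.
\]
By Lemma~\ref{lem:hel}(b), $q_x(\mu,P')\le(\sqrt{\wh p(x)}+\sqrt\Delta)^2$. Writing $g=\gamma/(\wh p(x)+\gamma)$, we get
\[
\frac{q^\circ(x)}{\wh p(x)+\gamma}\le\big(1+\sqrt{g\Delta/\gamma}\big)^2\le(1+g)(1+\Delta/\gamma),
\]
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Model Guarantees (Step 1)}

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
For $P\in\Fp$, let $\varrho_i(P)$ be the likelihood ratio of $P$ to $P_\star$ on the transitions of episode $i$. Let $\Delta_i(P)=\E_cD_H^2(\Pb^{\mu_i(c),P_\star^c},\Pb^{\mu_i(c),P^c})$. The map $\mu_i$ is fixed before $c_i$ is drawn, so
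\[
\E\big[\sqrt{\varrho_i(P)}\mid\Hist_i\big]=1-\Delta_i(P)/2\le e^{-\Delta_i(P)/2}.
\]
Thus $\prod_{i<t}\sqrt{\varrho_i(P)}\,e^{\Delta_i(P)/2}$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/5$ it is at most $5|\Fp|/\delta$ for all $t$ and $P$. For $P=\wh P_t$ we have $\prod_{i<t}\varrho_i(P)\ge1$. Hence $\E_c\Err_t(c)=\sum_{i<t}\Delta_i(\wh P_t)\le2\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lazy}]
Fix $c$ and omit it. Since $W_1(x)=1/d$ and $W_T(x)\le T^2$, each pair is refreshed at most $J$ times, including $t=1$. This gives at most $d(J-1)\le M$ changes.

Let $e_t(x)$ and $\wt e_t(x)$ be the squared Hellinger distances of $\wh P_t(\cdot|x)$ and $\wt P_t(\cdot|x)$ from $P_\star(\cdot|x)$. Let $\tau$ be a refresh time of $x$, and let $\tau'$ be the last episode before its next refresh, or $T$ if there is none. Then $W_{\tau'}(x)<2W_\tau(x)$. By \eqref{eq:lazy} and convexity of $D_H^2$,
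\[
\sum_{t=\tau}^{\tau'}w_t(x)\wt e_t(x)\le2W_\tau(x)\wt e_\tau(x)\le2\sum_{i\le\tau}w_i(x)e_i(x).
\]
Summing over refresh times and pairs gives $\sum_tZ_t\le2J\sum_t\sum_xw_t(x)e_t(x)$.

The term $1/d$ in \eqref{eq:count} contributes at most $2$ to $\sum_xw_t(x)e_t(x)$. By Lemma~\ref{lem:hel}(b), applied to every layer and every $i<t$, the remaining terms contribute at most $4H\Err_t$.
\end{proof}

\subsection{Confidence Bounds (Step 2)}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
We keep the notation of the previous proof.

(a) By AM--GM, $\sqrt{\wt e_t(x)}\le\beta/w_t(x)+w_t(x)\wt e_t(x)/\beta$. So
\[
\min\{1,\sqrt{\wt e_t(x)}\}\le b_t(x)+w_t(x)\wt e_t(x)/\beta .
\]
Apply Lemma~\ref{lem:hel}(a), and use $q_x(\mu,P)\le1$ in the second term.

(b) Let $q_t=q(\mu_t,P_\star)$, $N_t=\sum_{i<t}q_i$ and $\wh N_t=\sum_{i<t}q(\mu_i,\wh P_t)$. Let
$r_t(x)=\big(N_t(x)^{1/2}-\wh N_t(x)^{1/2}\big)^2$.
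The reverse triangle inequality in $\R^{t-1}$ and Lemma~\ref{lem:hel}(b) give $\sum_xr_t(x)\le H\Err_t$. We claim that
\[
b_t(x)\le\frac{8\beta}{1+N_t(x)}+\frac{r_t(x)}\beta .
\]
Suppose first that $N_t(x)\le4\beta$ or $\wh N_t(x)\ge N_t(x)/4$. Then $b_t(x)\le\min\{1,4\beta/N_t(x)\}\le8\beta/(4\beta+N_t(x))$, and $\beta\ge1$. In the remaining case $r_t(x)\ge N_t(x)/4\ge\beta$, while $b_t(x)\le1$. This proves the claim.

Multiply the claim by $q_t(x)\le1$ and sum over $t$ and $x$. Since $v\le2\log(1+v)$ on $[0,1]$, telescoping gives $\sum_tq_t(x)/(1+N_t(x))\le2\log(T+1)$, and (b) follows.
\end{proof}

\subsection{Optimism (Step 3)}

We repeatedly use that $|\ip{q(\mu,P)-q(\mu,P')}{f}|\le H\cdot\TV(\Pb^{\mu,P},\Pb^{\mu,P'})$ for $f\in[0,1]^X$.

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Fix $\pi$, and write $\phi_t=\phi_t^\pi(c_t)$, $Q_t=\ip{\phi_t}{\wh\ell_t}$ and $\eta=\gamma_0/H$. The vector $\wh\ell_t$ has at most $H$ nonzero entries, and $\gamma_0\wh\ell_t\le g_t\le1$. Hence $0\le\eta Q_t\le1$ and $\eta Q_t^2\le\ip{\phi_t}{g_t\circ\wh\ell_t}$.

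Let $\zeta_t=7\sqrt d\,Z_t(c_t)/\beta$. By Lemma~\ref{lem:key},
\[
(1+g_t(x))\,\E_t\wh\ell_t(x)\le\ell_t(x)(1+g_t(x))^2(1+\zeta_t)\le\ell_t(x)+3g_t(x)+4\zeta_t .
\]
Using $e^v\le1+v+v^2$ on $[0,1]$, we obtain
\[
\log\E_te^{\eta Q_t}\le\eta\,\E_t[Q_t+\eta Q_t^2]\le\eta\big(\ip{\phi_t}{\ell_t+3g_t}+4H\zeta_t\big).
\]
Apply Markov's inequality to the resulting supermartingale and take a union bound over $\Pi$. With probability at least $1-\delta/5$, for all $\pi$,
\[
\sum_tQ_t\le\sum_t\big(\ip{\phi_t}{\ell_t+3g_t}+4H\zeta_t\big)+\Lambda/\eta .
\]
Here $\Lambda/\eta=U$. By Lemma~\ref{lem:conf}(a) with $P=\wt P_t^{c_t}$,
\[
\ip{\phi_t}{\ell_t}\le V_t(\pi)+H\ip{\phi_t}{b_t}+HZ_t(c_t)/\beta .
\]
Combining the last two displays with $B_t=3g_t+Hb_t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Write $q=q(\mu_t(c_t),P_\star^{c_t})$, $q^\circ=\E_tO_t$ and $u=u_t(c_t)$. By Lemma~\ref{lem:conf}(a), $|\ip{q-\wh p_t}{f}|\le Hu$ for all $f\in[0,1]^X$. In particular,
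\[
\ip{\wh p_t}{b_t}\le u+Hu\le2Hu,\qquad
\ip{\wh p_t}{g_t}\le d\gamma_t\le d\gamma_0+2H\sqrt d\,u .
\]
Untrusted pairs have $b_t=1$, so the trajectory meets one with probability at most $\ip q{b_t}\le u$. Thus $\|q-q^\circ\|_1\le Hu$. Since $q^\circ\le q$,
\begin{align*}
\E_t\big[V_t(\pi_t)-\ip{\wh p_t}{\wh\ell_t}\big]
&=\sum_x\ell_t(x)\big(q(x)-q^\circ(x)(1-g_t(x))\big)\\
&\le Hu+\ip q{g_t}\le2Hu+d\gamma_t .
\end{align*}
Adding $\ip{\wh p_t}{B_t}\le3d\gamma_t+2H^2u$ and substituting the bound on $d\gamma_t$ completes the proof.
\end{proof}

\subsection{Regret Bound (Step 4)}\label{app:final}

\begin{proof}[Proof of Lemma~\ref{lem:leader}]
From \eqref{eq:est} and $T\ge d\ge H$, we have
\[
y_t\ge0,\qquad \ip{\wh p_t}{y_t}\le Y,\qquad \|y_t\|_1\le H/\gamma_0+d\bar B\le\bar\sigma .
\]
Let $\Phi_t$ be the minimum value in Definition~\ref{def:cal} for $(n_t,L_t,\wt P_t)$, where we set $\wt P_{T+1}=\wt P_T$. By Jensen's inequality, deleting mean-zero noise terms from \eqref{eq:score} cannot increase the expected maximum. We pass from $\Phi_t$ to $\Phi_{t+1}$ in two stages.

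\emph{Adding the loss.} Let $G_{c_t}$ be the function of Section~\ref{sec:pert} in episode $t$. We claim that
\[
G_{c_t}(y_t)-G_{c_t}(0)\le-\ip{\wh p_t}{y_t}+\Gamma_t .
\]
If $\Gamma_t=Y$, this holds because the left side is nonpositive. Otherwise $\kappa_t(c_t)<1$, so $|\ip{\wh p_t-p_t(c_t)}{y_t}|\le\kappa_t(c_t)$, and the claim follows from Lemma~\ref{lem:pert}(b).

Deleting the first noise term gives $G(n_t-1,L_{t+1},\wt P_t,\sigma_t)\le G_{c_t}(y_t)$. Separating that term from the rest of the leader's score, and using Lemma~\ref{lem:pert}(a), gives
\[
G_{c_t}(0)\le G(n_t-1,L_t,\wt P_t,\sigma_t)+\ip{\sigma_t(c_t)}{m_t(c_t)}\le G(n_t,L_t,\wt P_t,\sigma_t)+\lambda d .
\]
Since $n_{t+1}=n_t-1$, we conclude that
\[
G(n_{t+1},L_{t+1},\wt P_t,\sigma_t)\le G(n_t,L_t,\wt P_t,\sigma_t)+\lambda d-\ip{\wh p_t}{y_t}+\Gamma_t .
\]
The logarithmic penalty is nonnegative, so replacing $n_t$ by $n_{t+1}$ does not increase it.

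\emph{Changing the model.} Let $\C_t=\{c:\wt P_{t+1}^c\ne\wt P_t^c\}$. Consider the scale that equals $\lambda\mathbf 1$ on $\C_t$ and $\sigma_t$ elsewhere. For each sampled context in $\C_t$, we delete its old noise term and insert the new one. The deletions do not increase the expected maximum. Each inserted term is at most $\lambda H\le\lambda d$ for every policy, because $z_{j,x}\le1$. The penalty grows by at most $\lambda n_{t+1}d\,\D(\C_t)\log(\bar\sigma/\lambda)$. As $\Phi_{t+1}$ is a minimum over scales,
\[
\Phi_{t+1}\le\Phi_t+\lambda d-\ip{\wh p_t}{y_t}+\Gamma_t+2\lambda dT\omega\,\D(\C_t).
\]

\emph{Summation.} Every context lies in at most $M$ of the sets $\C_t$, so $\sum_t\D(\C_t)\le M$. The constant scale $\lambda$ shows that $\Phi_1\le2\lambda dT\omega$. Deleting all the noise shows that $\Phi_{T+1}\ge-L_{T+1}(\pi)$ for every $\pi$. Therefore
\[
\sum_t\ip{\wh p_t-\phi_t^\pi(c_t)}{y_t}\le3\lambda dT\omega(M+1)+\sum_t\Gamma_t .
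\]
Both occupancy measures have total mass $H$, so the shift $\bar B\mathbf 1$ cancels. This proves the first statement.

\emph{The expected stability cost.} The second statement is trivial if $\kappa_t(c_t)=1$. Otherwise, write $p,m,I$ for $p_t(c_t),m_t(c_t),I_t(c_t)$. Since $1/\bar\sigma\le\gamma_0$, we have $p_x\le\wh p_t(x)+\gamma_t$ for all $x$.

Given $\Hist_t,c_t,\ell_t$, the variable $\Gamma_t\in[0,Y]$ is a function of the trajectory. By Lemma~\ref{lem:conf}(a), $\E_t\Gamma_t\le\wt\E\,\Gamma_t+Yu_t(c_t)$, where $\wt\E$ generates the trajectory from $\wt P_t^{c_t}$. By Cauchy--Schwarz, $\|m\|_1^2\le\|p\|_1I=HI$, and
\[
\wt\E\,\ip m{\wh\ell_t}^2\le H\sum_x\frac{\wh p_t(x)m_x^2}{(\wh p_t(x)+\gamma_t)^2}\le HI .
\]
Since $0\le y_t\le\wh\ell_t+\bar B\mathbf 1$, we get $\wt\E\ip m{y_t}^2\le2HI+2\bar B^2HI\le4H\bar B^2I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R_t=V_t(\pi_t)-\ip{\wh p_t}{\wh\ell_t-B_t}+\Gamma_t$, which lies in $[-Y,2Y]$. We intersect the events of Lemmas~\ref{lem:mle} and \ref{lem:opt} with the following three:
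\begin{align}
\sum_tZ_t(c_t)&\le2\sum_t\E_cZ_t(c)+2HT\Lambda,\label{eq:e1}\\
\sum_t\E_c\kappa_t(c)&\le2+\Lambda,\label{eq:e2}\\
\sum_tR_t&\le\sum_t\E[R_t\mid\Hist_t]+3Y\sqrt{T\Lambda}.\label{eq:e3}
\end{align}
Each has probability at least $1-\delta/5$. For \eqref{eq:e1}, apply Lemma~\ref{lem:conc} with $Z_t(c)\le2\sum_xw_t(c,x)\le2HT$. For \eqref{eq:e2}, apply the same lemma: by Lemma~\ref{lem:impl}, the variable $\E_c\kappa_t(c)\in[0,1]$ has conditional mean at most $1/T$ before $\mu_t$ is built. Inequality \eqref{eq:e3} is the Azuma--Hoeffding inequality. All five events hold together with probability at least $1-\delta$.

Adding Lemmas~\ref{lem:opt} and \ref{lem:leader}, then using \eqref{eq:e1} and Corollary~\ref{cor:sums}, gives
\[
\mathcal R_T\le\sum_tR_t+3\lambda dT\omega(M+1)+U+29H\sqrt d\cdot42JU .
\]
The functions $u_t,\kappa_t,I_t$ are determined by $\Hist_t$, and $c_t$ is independent of $\Hist_t$. By Lemmas~\ref{lem:cost} and \ref{lem:leader},
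\[
\E[R_t\mid\Hist_t]\le4d\gamma_0+\lambda+(8H\sqrt d+4H^2+Y)\,\E_cu_t(c)+Y\,\E_c\kappa_t(c)+\frac{4H\bar B^2}{\lambda}\,\E_cI_t(c).
\]
Since $T\le n_t\le2T$, Lemma~\ref{lem:pert}(c) gives $\sum_t\E_cI_t(c)\le4\Lambda\log(4eT)$. Now use Corollary~\ref{cor:sums}, \eqref{eq:e2}, \eqref{eq:e3} and $1\le\Lambda\le T$ to obtain
\begin{equation}\label{eq:total}
\mathcal R_T\le O\Big(U+Y\sqrt{T\Lambda}+\lambda dT\omega(M+1)+\frac{H\bar B^2\Lambda\log T}{\lambda}\Big)+O\Big((H\sqrt d+H^2)JU\Big).
\end{equation}
Here $\bar B\le4H$, $Y\le5H^2$ and $M+1=dJ$. Both $J$ and $\omega$ are $O(\log T)$, because $d\le T$ and $\lambda\ge T^{-3/2}$. Finally,
\[
\lambda d^2T=H^3\Lambda/\lambda=H\sqrt d\,U=H^{3/2}d\sqrt{T\Lambda},\qquad H^2U=H^{5/2}\sqrt{dT\Lambda}.
\]
This proves the first bound. The second follows from $H\le d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Now $\wt P_t=P_\star$, so $M=0$ and $Z_t=u_t=0$. Also $\E_tO_t=\wh p_t$, so the conclusions of Lemmas~\ref{lem:key} and \ref{lem:conf}(a) hold trivially. The proofs of Lemmas~\ref{lem:opt}, \ref{lem:cost} and \ref{lem:leader} apply unchanged. We obtain \eqref{eq:total} without its last term, which came from $Z_t$ and $u_t$. With $\bar B=3$, $Y=4H$ and $\lambda=\gamma_0$, each remaining term is $O(U\log T)$.
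\end{proof}

\section{Auxiliary Lemmas}

The following facts are standard; see \citet{dec,oeoe}.

\begin{lemma}\label{lem:hel}
Let $\mu$ be a mixture and $P,P'$ two dynamics. Write $q=q(\mu,P)$, $q'=q(\mu,P')$, $e(x)=D_H^2(P(\cdot|x),P'(\cdot|x))$ and $\Delta=D_H^2(\Pb^{\mu,P},\Pb^{\mu,P'})$. Then:
\begin{enumerate}
\item[(a)] $\TV(\Pb^{\mu,P},\Pb^{\mu,P'})\le\sum_xq_x\min\{1,\sqrt{e(x)}\}$.
\item[(b)] For each layer $h$, $\sum_{x\in S_h\times A}(\sqrt{q_x}-\sqrt{q'_x})^2\le\Delta$ and $\sum_{x\in S_h\times A}q_xe(x)\le4\Delta$.
\item[(c)] $\Delta\le7\sum_xq_xe(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), couple the two trajectories optimally at each transition until they first differ. For (b), the first inequality is data processing. For the second, write
\[
\sqrt{q_x}\big(\sqrt{P(s|x)}-\sqrt{P'(s|x)}\big)
=\big(\sqrt{q_xP(s|x)}-\sqrt{q'_xP'(s|x)}\big)+\big(\sqrt{q'_x}-\sqrt{q_x}\big)\sqrt{P'(s|x)} .
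\]
By data processing, each term on the right has Euclidean norm at most $\sqrt\Delta$ as a vector indexed by $x\in S_h\times A$ and $s$.

Part (c) is Lemma D.2 of \citet{oeoe}. That lemma states that the squared Hellinger distance between two laws of a finite sequence is at most $7$ times the expectation, under either law, of the sum of the squared Hellinger distances between their one-step conditional laws. Here only the transitions contribute to the sum.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $X_t\in[0,B]$ be adapted to a filtration $(\mathcal G_t)$. With probability at least $1-\delta$,
\[
\sum_{t=1}^TX_t\le2\sum_{t=1}^T\E[X_t\mid\mathcal G_{t-1}]+B\log(1/\delta).
\]
\end{lemma}

\begin{proof}
Since $e^v\le1+2v$ on $[0,1]$, the process $\exp\big(\sum_{i\le t}(X_i-2\E[X_i\mid\mathcal G_{i-1}])/B\big)$ is a supermartingale. Apply Markov's inequality.
\end{proof}

\end{document}
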